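# Unbiased Deterministic Policy Gradient for Nonsmooth MPC Using Scale-Free Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Actor-Critic estimates of the deterministic policy gradient for Model Predictive Control (MPC) policies when the action-value function is not smooth. In the smooth case, a Centred and Isotropic (CI) exploration removes the bias. We show that this fails in the presence of kinks: for every bounded exploration law, the least-squares estimate can converge to any polynomial vector field, unrelated to the closed-loop cost. We identify the only weighting of the critic residuals that avoids this. We then propose to draw the exploration radius log-uniformly. For every measurable plant, we prove that the resulting estimate converges to the true gradient at almost every parameter where small input disturbances have a proportionally small effect on the expected costs. Finally, we determine the worst-case bias of every radius distribution up to constants, which shows that exploring at many scales is necessary.

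## I. INTRODUCTION

Reinforcement Learning (RL) can tune the cost, model and constraints of an MPC scheme from closed-loop data [1]. Since MPC delivers a deterministic policy, the natural tool is the deterministic policy gradient of Silver et al. [2]. A small exploration is added to the inputs, a linear compatible critic is fitted by least squares, and the critic is combined with the policy sensitivities.

Hard constraints distort the exploration and can bias this estimate. Gros and Zanon [3] correct the critic for the mean and covariance of the exploration. Kordabad, Nejatbakhsh Esfahani and Gros [4] use a Robust MPC (RMPC) scheme to make room for a CI exploration. Both results say that two moments of the exploration decide the bias, and both rest on a Taylor expansion of the action-value function. It is suggested in [4] that piecewise smoothness usually provides this expansion and that the assumption can be relaxed.

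However, a constrained controller does not visit generic points. It holds inputs and states exactly on their bounds, so the closed loop can sit on a kink for an open set of parameters. Existing extensions do not describe the small-exploration limit in that case. Deterministic transitions are treated in [5] for differentiable data, and [6] works with a Gaussian smoothing of the action-value function. Nonsmooth calculus [7] justifies differentiating through an MPC loop [8], but requires a plant model. Smoothing in parameter space [9] is a direct policy search, which uses neither a critic nor the MPC sensitivities.

In this paper, we determine when the Actor-Critic estimate is correct without smoothness. We first prove a dichotomy on semialgebraic problems. Either the critic residuals are weighted by the score of the exploration density, and the estimate is asymptotically unbiased, or its limit can be any polynomial vector field. Least squares always falls in the second case when the exploration is bounded.

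Our main result removes all structural assumptions on the plant. With the score weighting and a log-uniform radius, first-order robustness of the expected costs implies, almost everywhere, that the gradient exists and that the estimate converges to it. The limit is the gradient for the original MPC policy, a step left informal in [4]. We also show that no fixed radius achieves this. In particular, the limit theorem [2, Thm. 2], which links stochastic and deterministic policy gradients, does not extend to Lipschitz costs.

Several ingredients are classical. Score weighting is the likelihood-ratio method [10], [11], and scores are used as regression instruments in [12]. The negative half of the dichotomy is related to the Kagan–Linnik–Rao characterization of the normal law [13]. Its positive half is a short argument close in spirit to [14]. Logarithmic averages of difference quotients appear in real analysis [15], and we use the standard proof of the strong law for weakly correlated variables [16].

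Section II introduces the estimator and Section III proves the dichotomy. Section IV defines robustness and derives its consequences. Section V contains the main theorem and the matching lower bound. Section VI gives two examples, and Section VII concludes.

## II. BACKGROUND

Consider the plant $s_{k+1}=f(s_k,a_k,\omega_k)$ with $s_k\in\mathbb R^n$ and $a_k\in\mathbb R^m$. The disturbances $\omega_k$ are i.i.d. and independent of $s_0$. Both laws are arbitrary and may be Dirac masses. The map $f$ and the stage cost $L$ are Borel, and $L$ is bounded. For an MPC policy $\pi_\theta$ with $\theta\in\mathbb R^d$, and $\gamma\in(0,1)$, let

$$J(\theta)=\sum_{t\ge0}\gamma^tc_t(\theta),\qquad c_t(\theta)=\mathbb E\big[L(s_t,a_t)\mid a_k=\pi_\theta(s_k)\big].\tag{1}$$

A problem is *episodic* if the cost vanishes after a fixed time. A clock is then part of the state, and the discount can be absorbed in $L$.

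The RMPC scheme of [4] replaces each constraint $H^i_\theta(s,u)\le0$ on the input profile $u$ by $H^i_\theta+\eta\|\partial H^i_\theta/\partial u_0\|\le0$. We denote its policy by $\pi^\eta_\theta$, where $\eta\in[0,1]$ and $\pi^0_\theta=\pi_\theta$. The applied input is

$$a_k=\pi^\eta_\theta(s_k)+\eta\,\xi_k,\tag{2}$$

where the $\xi_k$ are independent copies of a centred vector $\xi$ with $\|\xi\|\le1$. This input is feasible when the constraints are affine in $u$. The exploration is CI if $\mathbb E[\xi\xi^\top]=\sigma^2I$. We write $c^\eta_t(\theta)$ for the expected cost at time $t$ under (2). Only the following property of the policy is needed.

**Assumption 1.** The map $(\theta,\eta,s)\mapsto\pi^\eta_\theta(s)$ is Borel and $\ell$-Lipschitz in $\theta$ and in $\eta$. Its right derivative in each $\theta_i$ exists everywhere and, as a function of $\theta_i$, has total variation at most $\ell$ on every interval of length one.

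Partial derivatives of $\pi^\eta_\theta$ and $c_t^\eta$ are taken from the right, and $\nabla_\theta\pi^\eta_\theta$ is a $d\times m$ matrix. Every Lipschitz semialgebraic family satisfies Assumption 1 for some $\ell$, because its derivatives are bounded and have a uniformly bounded number of monotone pieces [17]. This includes a feasible, strictly convex linear MPC in which $\theta$ enters the references and bounds affinely [18].

Since $f$ and $L$ are arbitrary, any operation that does not depend on $\theta$ can be counted as part of the plant. An example is a projection onto a fixed safe set. Section VI uses this observation for discontinuous MPC laws.

We keep the linear compatible critic $A^w(s,a)=w^\top\nabla_\theta\pi^\eta_\theta(s)\,(a-\pi^\eta_\theta(s))$. Let $R_k=\sum_{t\ge k}\gamma^{t-k}L(s_t,a_t)$ be the observed return and $\hat V$ a bounded baseline. The critic is fitted by solving

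$$\mathbb E\sum_{k\ge0}\frac{\gamma^k}{\eta}\nabla_\theta\pi^\eta_\theta(s_k)\,\psi(\xi_k)\big(R_k-\hat V(s_k)-A^w(s_k,a_k)\big)=0,\tag{3}$$

where the *weighting* $\psi$ is integrable and satisfies $\mathbb E\psi(\xi)=0$ and $\mathbb E[\psi(\xi)\xi^\top]=I$. For a CI exploration and $\psi(\xi)=\xi/\sigma^2$, these are the normal equations of least squares.

The gradient estimate is $\mathbb E\sum_k\gamma^k\nabla_\theta\pi^\eta_\theta\nabla_aA^w=\mathcal Fw$, where $\mathcal F=\mathbb E\sum_k\gamma^k\nabla_\theta\pi^\eta_\theta(\nabla_\theta\pi^\eta_\theta)^\top$. The baseline drops out of (3), which becomes $\mathcal Fw=g_\eta(\theta)$ with

$$g_\eta(\theta)=\frac1\eta\sum_{t\ge0}\gamma^t\sum_{k=0}^t\mathbb E\big[\nabla_\theta\pi^\eta_\theta(s_k)\,\psi(\xi_k)\,L(s_t,a_t)\big].\tag{4}$$

This system is solvable, because $g_\eta$ is orthogonal to the kernel of $\mathcal F$. Hence the estimate equals $g_\eta$.

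**Definition 1.** The weighting $\psi$ is the *score* if $\xi$ has a density $\rho\in W^{1,1}(\mathbb R^m)$ and $\psi=-\nabla\rho/\rho$ almost surely.

For instance, $\rho\propto(1-\|\xi\|^2)_+^2$ has the score $4\xi/(1-\|\xi\|^2)$. The uniform law on the ball has no score.

For bounded signed kernels $q_k(da|s)$, let $\Lambda_t(q_0,\dots,q_t)$ be the iterated integral of $L(s_t,a_t)$ against the law of $s_0$, the kernel $q_0$, the transition law, the kernel $q_1$, and so on. It is multilinear, and it is the expected cost at time $t$ when the $q_k$ are policies. Let $\|q\|$ be the supremum over $s$ of the total variation norm of $q(\cdot|s)$.

We often vary one coordinate $x=\theta_i$, freeze the others, and denote the right derivative in $x$ by a prime. With $\rho_\eta=\eta^{-m}\rho(\cdot/\eta)$ and a bounded Borel map $b:\mathbb R^n\to\mathbb R^m$, define

$$p_x(da|s)=\rho_\eta\big(a-\pi^\eta_x(s)\big)da,\qquad q^b_x(da|s)=-b(s)^\top\nabla\rho_\eta\big(a-\pi^\eta_x(s)\big)da,$$

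$$B_x(b)=\sum_{k=0}^t\Lambda_t(p_x,\dots,p_x,q^b_x,p_x,\dots,p_x),\tag{5}$$

where $q^b_x$ occupies position $k$. The next lemma is the likelihood-ratio identity in the form that we need.

**Lemma 1.** Let $\psi$ be the score and $\eta>0$. Then $c^\eta_t$ is Lipschitz, $(c^\eta_t)'(x)=B_x((\pi^\eta_x)')$ for every $x$, and $g_\eta=\sum_t\gamma^t\nabla c^\eta_t$.

*Proof.* We have $\|p_{x+h}-p_x\|\le\ell|h|\,\|\nabla\rho\|_{L^1}/\eta$ and

$$c^\eta_t(x+h)-c^\eta_t(x)=\sum_{k=0}^t\Lambda_t(p_x,\dots,p_x,\;p_{x+h}-p_x,\;p_{x+h},\dots,p_{x+h}).$$

This gives the Lipschitz property. Translations of $\rho$ are differentiable in $L^1$. Hence, for each $s$, the kernel $(p_{x+h}-p_x)/h$ converges in total variation as $h\downarrow0$ to $q^b_x$ with $b=(\pi^\eta_x)'$. Dominated convergence gives the derivative. Finally, $q^b_x=\eta^{-1}b^\top\psi\,p_x$, so (5) reproduces the terms of (4). ∎

## III. BIAS OF THE CI EXPLORATION

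In this section, we find all pairs of exploration and weighting that remain unbiased in the presence of kinks.

**Definition 2.** A problem is *tame* if it is episodic and the maps $L$, $f(\cdot,\cdot,\omega)$ and $(\theta,\eta,s)\mapsto\pi^\eta_\theta(s)$ are semialgebraic and Lipschitz, with Lipschitz constants independent of $\omega$.

**Theorem 1.** Fix $\xi$ and $\psi$.

i. If $\psi$ is the score, then for every tame problem, $\lim_{\eta\to0}g_\eta(\theta)=\nabla J(\theta)$ for almost every $\theta$.

ii. Otherwise, for every bounded box $\Theta$, polynomial $J_0$ and polynomial vector field $G$, there is a deterministic tame problem with $J=J_0$ on $\Theta$ and $g_\eta\to G$ uniformly on $\Theta$.

Every linear $\psi$ falls in case ii. In particular, so does least squares with any bounded CI exploration.

*Proof of i.* Fix $s_0$ and the sequences $(\omega_k)$ and $(\xi_k)$. The total cost $j(\theta,\eta)$ is semialgebraic and Lipschitz, with a deterministic constant. A bounded semialgebraic function of one variable has one-sided limits [17]. Therefore the right partial derivatives of $j$ in $\theta$ exist everywhere, and they converge as $\eta\downarrow0$ for every $\theta$.

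By Lemma 1 and dominated convergence, $g_\eta=\mathbb E\nabla_\theta j(\cdot,\eta)$ converges pointwise and boundedly. It is the weak gradient of $\mathbb Ej(\cdot,\eta)$, which tends uniformly to the Lipschitz function $J$. Its limit is thus $\nabla J$ almost everywhere.

*Proof of ii.* We first find a kink that detects the failure. Suppose that

$$\mathbb E\big[\psi(\xi)(z^\top\xi-\alpha)_+\big]=z\,\mathbb P(z^\top\xi>\alpha)\tag{6}$$

for every $z\in\mathbb R^m$ and every $\alpha$ that is not an atom of $z^\top\xi$. Integrating against $h''(\alpha)$ gives $\mathbb E[\psi\,h(z^\top\xi)]=z\,\mathbb Eh'(z^\top\xi)$ for compactly supported $h\in C^2$. Since $\xi$ is bounded, it follows that

$$\mathbb E\big[\psi(\xi)e^{\mathrm iz^\top\xi}\big]=\mathrm iz\,\mathbb Ee^{\mathrm iz^\top\xi}.\tag{7}$$

So the law $P$ of $\xi$ satisfies $\nabla P=-\psi P$ in the sense of distributions. A finite measure whose gradient is a finite measure is continuous under translation in total variation, and hence has a density $\rho$. Then $\nabla\rho=-\psi\rho\in L^1$, and $\psi$ is the score.

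Conversely, a score satisfies (7). A linear weighting must be $\psi=\Sigma^{-1}\xi$ with $\Sigma=\mathbb E[\xi\xi^\top]$. For it, (7) is a differential equation whose solution is $\mathbb Ee^{\mathrm iz^\top\xi}=e^{-z^\top\Sigma z/2}$. This is impossible for bounded $\xi$, which proves the last claim of the theorem.

Now assume that $\psi$ is not the score. There are $z$, a non-atom $\alpha$ and $v\in\mathbb R^m$ such that the two sides of (6) have different inner products with $v$. Consider a block of $2M+1$ inputs. The policy equals $xv$ for $a_0,\dots,a_M$ and zero for the others, for all $\eta$. With $\nu=\mathbb E\|\xi\|_1>0$, set

$$F(a)=\Big(z^\top a_0-\frac1M\sum_{k=1}^Mz^\top a_k-\frac{\alpha}{M\nu}\sum_{k=M+1}^{2M}\|a_k\|_1\Big)_+ .$$

Without exploration, $F=0$ for every $x$. With exploration, $F(a)=\eta F(\xi_0,\dots,\xi_{2M})$. The estimated derivative of this cost is therefore

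$$\beta_M=\sum_{k=0}^M\mathbb E\big[v^\top\psi(\xi_k)F(\xi_0,\dots,\xi_{2M})\big],$$

independently of $x$ and $\eta$. By the law of large numbers, the term $k=0$ tends to $v^\top\mathbb E[\psi\,(z^\top\xi-\alpha)_+]$ as $M\to\infty$.

The other $M$ terms are equal. Let $\Gamma(y)=\mathbb E(z^\top\xi-y)_+$ and

$$Y_M=\frac1M\sum_{k=2}^Mz^\top\xi_k+\frac\alpha{M\nu}\sum_{k>M}\|\xi_k\|_1 .$$

Since $\mathbb E\psi=0$ and $Y_M$ is independent of $\xi_1$, their sum is

$$M\,\mathbb E\Big[v^\top\psi(\xi_1)\big(\Gamma(Y_M+z^\top\xi_1/M)-\Gamma(Y_M)\big)\Big].$$

Here $Y_M\to\alpha$ in probability, and $\Gamma$ is convex, 1-Lipschitz and differentiable at $\alpha$. The sum thus tends to $\Gamma'(\alpha)v^\top z=-v^\top z\,\mathbb P(z^\top\xi>\alpha)$. Hence we can fix $M$ with $\beta_M\ne0$.

To finish, let the state record the past inputs. The first $d$ inputs have nominal values $(\theta_i,0,\dots,0)$, and $y\in\mathbb R^d$ collects their first components. They are followed by $d$ blocks as above, with $x=\theta_i$ and cost function $F_i$ in block $i$. The only cost is the terminal cost

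$$J_0(y)+\beta_M^{-1}\sum_{i=1}^d\big(G_i(y)-\partial_iJ_0(y)\big)F_i .$$

Clipping the inputs and parameters to large boxes makes the problem tame and changes nothing on $\Theta$. Without exploration, the cost is $J_0(\theta)$. With exploration, it is

$$J_0(\theta)+\nabla J_0(\theta)^\top(y-\theta)+\beta_M^{-1}\sum_i\big(G_i(\theta)-\partial_iJ_0(\theta)\big)F_i+O(\eta^2).$$

The blocks are independent and $\mathbb E\psi=0$, so (4) gives $g_\eta=\nabla J_0+(G-\nabla J_0)+O(\eta)$. ∎

The choice $G=-\nabla J_0$ makes the learning increase the cost, however small the exploration is. Section VI shows a sign reversal in an ordinary MPC problem.

## IV. ROBUST PARAMETERS

A real plant need not be tame, or even continuous. In this section, we replace all such requirements by a condition on the performance at a single parameter value.

**Definition 3.** An *$r$-disturbance* of $\pi_\theta$ is a sequence of probability kernels $q_k(\cdot|s)$ supported in the closed ball of radius $r$ around $\pi_\theta(s)$. Let $K_t(\theta)\in[0,\infty]$ be the smallest constant such that

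$$|\Lambda_t(q_0,\dots,q_t)-c_t(\theta)|\le K_t(\theta)\,r\tag{8}$$

for every $r>0$ and every $r$-disturbance. The parameter $\theta$ is *robust* if $\sum_t(t+1)\gamma^tK_t(\theta)<\infty$.

Each of the following conditions implies robustness.

- The cost is Lipschitz and, under the same process noise, the disturbed and nominal state-input pairs differ by at most $C\zeta^tr$, with $\gamma\zeta<1$. Then $K_t=O(\zeta^t)$. The noise may be absent.
- The cost is Lipschitz in $a$, and so is the transition law in total variation, uniformly in $s$. The law of $s_t$ then moves by $O(tr)$, so $K_t=O(t+1)$. No stability is needed.
- The problem is episodic, the data are uniformly Lipschitz on balls avoiding a set of discontinuities, and the nominal trajectory comes within $r$ of that set with probability $O(r)$. Outside an event of probability $O(r)$, the two trajectories then stay $O(r)$ apart.

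The policy $\pi_{\tilde\theta}$ is an $\ell\|\tilde\theta-\theta\|$-disturbance of $\pi_\theta$. Therefore

$$|c_t(\tilde\theta)-c_t(\theta)|\le\ell K_t(\theta)\|\tilde\theta-\theta\|\quad\text{for all }\tilde\theta.\tag{9}$$

Likewise, an $r$-disturbance of $\pi_{\tilde\theta}$ is an $(r+\ell\|\tilde\theta-\theta\|)$-disturbance of $\pi_\theta$. Together with (9), this shows that the sets $\{K_t\le K\}$ are closed.

The next lemma extends (8) to signed kernels, so that it applies to derivatives of the exploration law.

**Lemma 2.** Let $q_0,\dots,q_t$ be supported within distance $r$ of $\pi_\theta(s)$. Suppose that $q_k(\cdot|s)$ has total mass zero for all $s$ when $k$ belongs to a nonempty set $\mathcal I$, and that the other $q_k$ are probability kernels. Then

$$|\Lambda_t(q_0,\dots,q_t)|\le K_t(\theta)\,r\prod_{k\in\mathcal I}\|q_k\|.$$

*Proof.* For $k\in\mathcal I$, the positive and negative parts of $q_k(\cdot|s)$ have the same mass, which is at most $\|q_k\|/2$. Add to both the same multiple of the Dirac mass at $\pi_\theta(s)$, so that this bound is attained. This gives $q_k=\frac12\|q_k\|(q_k^+-q_k^-)$ with probability kernels $q_k^\pm$.

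Expanding $\Lambda_t$ yields $2^{|\mathcal I|}$ costs of $r$-disturbances. Their coefficients sum to zero, and the absolute values of the coefficients sum to $\prod_{\mathcal I}\|q_k\|$. Subtract $c_t(\theta)$ from each cost and apply (8). ∎

From here on, we use the following exploration. The density given after Definition 1 qualifies.

**Assumption 2.** The density $\rho$ has a Lipschitz gradient on $\mathbb R^m$, and $\psi$ is its score.

**Lemma 3.** On a coordinate line, let $K_t(x_0)\le K$, and let $I\subset[x_0-3\eta,x_0+3\eta]$ be an interval of length $\delta\le\eta$. Then, on $I$,

$$|c^\eta_t-c_t(x_0)|\le CK\eta,\qquad|(c^\eta_t)'|\le C(t+1)K.\tag{10}$$

Moreover, there is a function $Y$ on $I$, with supremum norm and total variation at most $C(t+1)K$, such that

$$|(c^\eta_t)'-Y|\le C(t+1)^2K\,\delta/\eta.\tag{11}$$

The constant $C$ depends only on $\ell$ and $\rho$.

*Proof.* For $x\in I$, the kernels $p_x$ and $q^b_x$ are supported within $(1+4\ell)\eta$ of $\pi_{x_0}(s)$. The first bound in (10) follows from (8). For $x,y\in I$, Assumptions 1 and 2 give

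$$\|q^b_x\|\le\frac{C\|b\|_\infty}\eta,\qquad\|p_x-p_y\|\le\frac{C\delta}\eta,\qquad\|q^b_x-q^b_y\|\le\frac{C\|b\|_\infty\delta}{\eta^2}.$$

All three kernels have mass zero. Apply Lemma 2 to (5), and also to the differences obtained by changing $x$ to $y$ in one position at a time. This gives

$$|B_x(b)|\le C(t+1)K\|b\|_\infty,\qquad|B_x(b)-B_y(b)|\le C(t+1)^2K\|b\|_\infty\frac\delta\eta.\tag{12}$$

Fix $y\in I$ and set $Y(x)=B_y((\pi^\eta_x)')$. Lemma 1 and (12) prove the rest of (10), the bound (11) and the bound on $|Y|$.

For a partition $x_1<x_2<\dots$ of $I$, linearity gives

$$\sum_j|Y(x_{j+1})-Y(x_j)|=B_y(b),\qquad b=\sum_j\pm\big((\pi^\eta_{x_{j+1}})'-(\pi^\eta_{x_j})'\big),$$

for suitable signs. Assumption 1 yields $\|b\|_\infty\le\ell$, so (12) bounds the variation of $Y$. ∎

## V. POLICY GRADIENT USING SCALE-FREE EXPLORATION

We now draw the radius once per trajectory from a law $\lambda$ with compact support in $(0,1]$. Including this draw in the expectation (3), the estimate becomes

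$$g_\lambda(\theta)=\int g_\eta(\theta)\,\lambda(d\eta).$$

The error at radius $\eta$ need not be small. However, it oscillates in $\theta$ at the scale $\eta$, and errors at distant radii are almost orthogonal. The following lemma makes this precise.

**Lemma 4.** Fix $t$, and let $E$ be a nonempty compact subset of a coordinate line on which $K_t\le K$. Let $\tilde c$ be an $\ell K$-Lipschitz extension of $c_t|_E$ to the line, and set $D_\eta(x)=(\tilde c(x+\eta)-\tilde c(x))/\eta$. There are functions $X_\eta$, jointly measurable and bounded by $C$, such that $X_\eta=(c^\eta_t)'-D_\eta$ on $E$ and

$$\Big|\int_{\mathbb R}X_\eta X_r\,dx\Big|\le C\sqrt{r/\eta},\qquad0<r\le\eta\le1.\tag{13}$$

Here $C$ depends only on $t$, $K$, $\ell$, $\rho$ and the diameter of $E$.

*Proof.* The extension exists by (9). Define

$$W_\eta(x)=c^\eta_t(x)-\frac1\eta\int_x^{x+\eta}\tilde c,\qquad\chi_\eta(x)=\min\Big\{1,\Big(2-\frac{\operatorname{dist}(x,E)}\eta\Big)_+\Big\}.$$

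Set $U_\eta=\chi_\eta W_\eta$ and $X_\eta=U_\eta'$, so that

$$X_\eta=(\eta\chi_\eta')\,\frac{W_\eta}\eta+\chi_\eta\big((c^\eta_t)'-D_\eta\big).\tag{14}$$

This has the required form on $E$. By (10), we have $|W_\eta|\le C\eta$ and $|W_\eta'|\le C$ within distance $3\eta$ of $E$. Hence $U_\eta$ is Lipschitz, $|U_\eta|\le C\eta$ and $|X_\eta|\le C$. All these functions $X_\eta$ are supported in one interval of length at most $C$.

Let $I$ be an interval of length $\delta\le\eta$ that meets the support of $\chi_\eta$. It lies within $3\eta$ of a point of $E$. The functions $\chi_\eta$, $W_\eta/\eta$ and $D_\eta$ are bounded and $C/\eta$-Lipschitz on $I$, so their variation there is at most $C$.

Each component of $\{\chi_\eta=1\}$ has length at least $2\eta$. Thus $I$ meets at most one component of the complement, and $\eta\chi_\eta'\in\{0,\pm1\}$ has at most four jumps on $I$. By (11) and (14), there is a function $Z$ on $I$, with supremum norm and variation at most $C$, such that $|X_\eta-Z|\le C\delta/\eta$. Integration by parts now gives

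$$\Big|\int_IX_\eta X_r\,dx\Big|\le\Big|\int_IZ\,dU_r\Big|+\frac{C\delta^2}\eta\le C\Big(r+\frac{\delta^2}\eta\Big).$$

Choose $\delta=\sqrt{r\eta}$ and sum over at most $C/\delta$ such intervals. ∎

Let $\lambda_{\bar\eta}$ be the law under which $\log\eta$ is uniform on $[2\log\bar\eta,\log\bar\eta]$, where $\bar\eta<1$ is the largest radius used. We call this exploration *scale-free*.

**Theorem 2.** Under Assumptions 1 and 2, for every Borel plant and every bounded Borel cost, the following holds at almost every robust $\theta$. The cost $J$ of the original MPC policy is differentiable at $\theta$, and

$$\lim_{\bar\eta\to0}g_{\lambda_{\bar\eta}}(\theta)=\nabla J(\theta).$$

*Proof.* Stepanov's theorem [19, 3.1.9] states that a function $c$ on $\mathbb R^d$ is differentiable at almost every $\theta$ where $\limsup_{\tilde\theta\to\theta}|c(\tilde\theta)-c(\theta)|/\|\tilde\theta-\theta\|$ is finite. By (9), all the $c_t$ are therefore differentiable at almost every robust $\theta$. At such a point, (9) and dominated convergence show that $J$ is differentiable, with $\nabla J=\sum_t\gamma^t\nabla c_t$.

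By (10), we have $|\partial_ic^\eta_t(\theta)|\le C(t+1)K_t(\theta)$ for all $\eta$. By Lemma 1 and dominated convergence in $t$, it suffices to prove, for fixed $t$ and $i$, that

$$\int\partial_ic^\eta_t\;\lambda_{\bar\eta}(d\eta)\to\partial_ic_t\quad\text{almost everywhere on }\{K_t<\infty\}.\tag{15}$$

This set is a countable union of compact sets on which $K_t$ is bounded. By Fubini's theorem, we may work on a set $E$ as in Lemma 4.

Let $S(T)=\int_0^TX_{e^{-\tau}}\,d\tau$. By (13),

$$\|S(T)\|_{L^2}^2\le C\int_0^T\!\!\int_0^Te^{-|\tau-\tilde\tau|/2}\,d\tau\,d\tilde\tau\le4CT.$$

Hence $\sum_k\|S(k^2)/k^2\|^2_{L^2}$ is finite, and $S(k^2)/k^2\to0$ almost everywhere. For $k^2\le T\le(k+1)^2$, we have $|S(T)-S(k^2)|\le C(2k+1)$. It follows that $S(T)/T\to0$ almost everywhere.

With $T=\log(1/\bar\eta)$, we obtain, almost everywhere on $E$,

$$\int\big((c^\eta_t)'-D_\eta\big)\,\lambda_{\bar\eta}(d\eta)=\frac{S(2T)-S(T)}T\to0 .$$

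Finally, $D_\eta\to\tilde c'$ almost everywhere, and $\tilde c'=c_t'$ at every non-isolated point of $E$ where both functions are differentiable. This proves (15). ∎

The theorem also yields a consistent estimator from data. Since $\rho\ge0$ has a Lipschitz gradient, we have $\|\nabla\rho\|^2\le C\rho$, so $\mathbb E\|\psi\|^2$ is finite. The single-trajectory version of (4) then has second moment $O(\bar\eta^{-4})$. Its average over $M$ independent trajectories, with $\bar\eta=M^{-1/5}$, converges to $\nabla J(\theta)$ in mean square at the same parameters.

We next show that many scales are necessary. Define

$$\lambda_j=\lambda\big((2^{-j-1},2^{-j}]\big),\qquad\kappa(\lambda)=\sum_{j\ge0}\lambda_j^2 .$$

Thus $\kappa$ is the probability that two independent radii fall in the same octave. Let $D_\lambda J$ be the vector of forward difference quotients of $J$ with step $\eta$, averaged over $\lambda$.

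**Theorem 3.** Let Assumptions 1 and 2 hold, and consider episodic problems in which every $K_t$ is bounded on $\mathbb R^d$.

i. For every such problem and bounded box $\Theta$, there is $C$ such that $\|g_\lambda-D_\lambda J\|_{L^2(\Theta)}\le C\sqrt{\kappa(\lambda)}$ for all $\lambda$.

ii. For every $\rho$, there is one such problem, deterministic and with a Lipschitz cost, and an interval $\Theta$, such that $J\equiv0$ and the mean of $g_\lambda^2$ over $\Theta$ is at least $\kappa(\lambda)/128$ for all $\lambda$.

Consequently, radius laws whose supports shrink to zero give $g_\lambda\to\nabla J$ in $L^2_{\rm loc}$ on all these problems if and only if $\kappa(\lambda)\to0$.

*Proof of i.* Apply Lemma 4 to each coordinate segment of $\Theta$, with $\tilde c=c_t$. By (13),

$$\Big\|\int X_\eta\,\lambda(d\eta)\Big\|^2_{L^2}\le C\sum_{j,k}\lambda_j\lambda_k2^{-|j-k|/2}\le C'\kappa(\lambda).$$

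Integrate over the other coordinates, and sum over $i$ and the finitely many $t$.

*Proof of ii.* Choose $r_0\in(0,1)$ with $\mathbb P(\|\xi\|\ge r_0)\ge1/2$. Let $h$ be a Lipschitz function with values in $[0,1]$, equal to one on $[r_0/2,1]$ and to zero outside $[r_0/4,2]$. Use two inputs, with nominal values $(\theta,0,\dots,0)$ and $0$ for all $\eta$. Let $x$ be the first component of $a_0$ and let $y=\|a_1\|$. For $\varepsilon\in(0,1]$ to be fixed, take the terminal cost

$$F(x,y)=\sum_{j\ge0}\frac{\sin(2^j\varepsilon x)}{2^j\varepsilon}\,h(2^jy).\tag{16}$$

The terms are uniformly Lipschitz, and their supports have bounded overlap. Hence $F$ is bounded and Lipschitz. Since $F(x,0)=0$, we have $J\equiv0$.

Let $\xi^{(1)}$ be the first component of $\xi$. Lemma 1 gives the absolutely convergent series

$$g_\lambda(\theta)=\sum_{j\ge0}\operatorname{Re}\big(\mu_je^{\mathrm i2^j\varepsilon\theta}\big),\qquad\mu_j=\int\phi(2^j\eta)\,\lambda(d\eta),\qquad\phi(r)=\mathbb Ee^{\mathrm i\varepsilon r\xi^{(1)}}\;\mathbb Eh(r\|\xi\|).$$

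Its mean square over $\Theta=[0,2\pi/\varepsilon]$ is $\frac12\sum_j|\mu_j|^2$. Split $\mu_j=\mu_j^-+\mu_j^+$ according to whether $2^j\eta\le1/\varepsilon$ or not.

For $r\le1/\varepsilon$, the first factor of $\phi$ has real part at least $\cos1>1/2$. For $r\in(1/2,1]$, the second factor is at least $1/2$. Therefore $\operatorname{Re}\mu_j^-\ge\lambda_j/4$.

Next, $|\mu_j^+|\le\sum_k\lambda_k\tau_{j-k}$, where

$$\tau_l=\mathbb P\big(r_02^{-l-2}\le\|\xi\|\le2^{2-l},\ \|\xi\|\le2\varepsilon\big).$$

These shells have bounded overlap, so $\sum_l\tau_l\le C(r_0)\,\mathbb P(\|\xi\|\le2\varepsilon)$. Fix $\varepsilon$ so that this is at most $1/8$. Young's inequality gives $\|\mu^+\|_2\le\sqrt\kappa/8$. Hence $\|\mu\|_2\ge\sqrt\kappa/8$, which proves ii.

The last claim follows because $J$ is Lipschitz by (9), so $D_\lambda J\to\nabla J$ in $L^2_{\rm loc}$. ∎

A fixed radius has $\kappa=1$, so its bias on (16) does not vanish even with the score weighting. Scale-free exploration has $\kappa\le1/\log_2(1/\bar\eta)$. By the Cauchy–Schwarz inequality, this is optimal up to a constant among laws supported in $[\bar\eta^2,1]$.

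The linear rate in (8) also leaves little room for relaxation. Multiply the $j$th term of (16) by $\sqrt j$. Then $J\equiv0$ still holds, and small $r$-disturbances change the cost by $O(r\sqrt{\log(1/r)})$. With $T=\log(1/\bar\eta)$, the bounds above give $|\mu_j|\ge(\log2)/(8T)$ for every octave inside $[\bar\eta^2,\bar\eta]$. The mean square $\frac12\sum_jj|\mu_j|^2$ therefore stays away from zero. The $L^4$ and $L^2$ norms of a lacunary series are comparable [20, Ch. V], so the estimate does not tend to zero even in measure.

## VI. EXAMPLES

In this section, we give two examples that can be solved in closed form.

The first has a tuned input bound, as in the second example of [4], and a charge on the peak input. At each of $N\ge2$ steps, the MPC minimizes $(u-2)^2$ subject to $u\le\theta$, with $\theta\in(0,1)$. The RMPC policy is $\pi^\eta_\theta=\theta-\eta$. The total cost is

$$\max_ka_k-\frac1{2N}\sum_ka_k ,$$

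so $J(\theta)=\theta/2$. Take the uniform exploration of [4] and least squares, that is, $\psi(\xi)=3\xi$. Integrating by parts and substituting $y=(1+\xi)/2$ gives

$$\mathbb E\big[3\xi_0\max_k\xi_k\big]=\int_0^16y(1-y)\,y^{N-1}dy=\frac6{(N+1)(N+2)}.$$

Hence, for every $\theta$ and every radius,

$$g_\eta=\frac{6N}{(N+1)(N+2)}-\frac12 .$$

This has the wrong sign for all $N\ge9$. For $N=24$, it is about $-0.28$, against a true gradient of $0.5$. With a score weighting, Lemma 1 gives exactly $1/2$.

Replacing the observed returns by the exact action-value function of the non-exploring policy does not help. The peak term, whose true derivative is one, is then estimated by a quantity that tends to $\sum_{k\ge1}\int_{1/2}^16y^k(1-y)\,dy=9/4$ as $N\to\infty$. If the states also come from the non-exploring loop, it is estimated by $N\,\mathbb E[3\xi\xi_+]=N/2$.

The kink can also come from the controller alone. Let one more input be chosen as small as possible subject to $u\ge a_k$ for all $k$, and charge it in place of the peak. The plant and the cost are then linear, and $g_\eta$ is unchanged. None of this contradicts [4], whose smoothness assumption fails along the trajectory. It shows that piecewise smoothness cannot replace that assumption.

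The second example has a discontinuous MPC law. The state $s$ is uniform on $[0,1]$, the MPC minimizes $(\theta-s)u$ over $u\in\{0,1\}$, and the cost is $u$. Then $J(\theta)=1-\theta$ on $(0,1)$. The sensitivity of $u$ vanishes almost surely, so an estimate built from it misses the gradient entirely.

Take instead as the policy output the cost difference $s-\theta$ between the two branches, and count the selection $u=\mathbf 1\{a>0\}$ as part of the plant. Every applied input is feasible, Assumption 1 holds, and $K_0\le1$. Lemma 1 gives $g_\eta=-1$ for $\eta<\min\{\theta,1-\theta\}$. In the same way, Theorem 2 applies to any MPC that selects among finitely many branches whose inputs and optimal costs satisfy Assumption 1.

## VII. CONCLUSION

This paper characterized when a compatible critic delivers the policy gradient of a nonsmooth MPC loop. A bounded CI exploration with least squares does not, and the score is the only weighting in (3) that is unbiased on all tame problems. With scale-free exploration, the same weighting is asymptotically unbiased for every measurable plant at almost every robust parameter. The worst-case error of a radius law is of the order of $\sqrt{\kappa}$.

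The results use observed returns and a radius that is constant along each trajectory. They do not cover a posterior projection that depends on $\theta$. They also make no claim on the exceptional null set of parameters, so the convergence of the actor iterates remains a separate question.
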